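\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Os}{O_{*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bv}{\mathbf v}
\newcommand{\bs}{\boldsymbol\sigma^2}

\begin{document}

\title{Sharp Characterization of Regret in Active Learning of Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner divides $T$ samples among $K$ arms of unknown variance, aiming to minimize the largest mean squared error of the $K$ sample means. Antos, Grover and Szepesv\'ari bounded the regret against the known-variance allocation by $\tilde O(T^{-3/2})$ and conjectured that this rate is optimal. We show that their own algorithm has regret $O(T^{-2})$ on every instance with positive variances. We then determine the minimax regret. For rewards in $[0,1]$ with variances at least $v$, it is of order $(K/T)^2/(v+\sqrt{K/T})$ whenever $v$ and $K/T$ are below a universal constant. The conjectured rate is therefore a worst-case rate, caused by variances that vanish with $T$. A single anytime index algorithm attains the minimax rate, without logarithmic loss, near every small variance profile. The lower bound holds for all algorithms and all estimators. The upper bounds adapt the empirical fluid approximation that Wang, Chen and Lu introduced to study the bias of \texttt{UCB} data.
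\end{abstract}

\section{Introduction}

Surveys, simulation studies and quality-control programs often estimate many means from one sampling budget. Noisy populations need more observations than quiet ones, but the noise levels must themselves be learned. Each sample size then depends on the observations being averaged, and the usual formula for the variance of a sample mean no longer applies.

Suppose that $K$ populations, or arms, have variances $\sigma_1^2,\dots,\sigma_K^2$ with sum $\Sigma$. If these are known, giving arm $a$ the share $\beta_a=\sigma_a^2/\Sigma$ of the $T$ samples makes every mean squared error (MSE) equal to $\Sigma/T$, up to rounding. The \emph{regret} of an adaptive algorithm is its largest MSE minus $\Sigma/T$.

\citet{antos} proved that their algorithm \texttt{GAFS-MAX} has regret $\tilde O(T^{-3/2})$, and conjectured that this is the optimal rate. Their bound deteriorates as the smallest share $\beta_{\min}$ decreases. \citet{carpentier} obtained the same rate with upper confidence bounds on the variances. Their leading term is of order $K^2(\log T)^2/(\beta_{\min}T^{3/2})$, and they removed $\beta_{\min}$ for Gaussian arms. They asked whether, for general distributions, the dependence on $\beta_{\min}$ is intrinsic. To our knowledge the exponent $3/2$ has not been improved. The obstacle is that the sample sizes typically fluctuate by order $\sqrt T$, so an argument that bounds these fluctuations in absolute value loses order $T^{-3/2}$. This leaves the following questions.

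\medskip
\emph{What is the optimal regret for estimating several means uniformly well? How does it depend on the number of arms and on the small variances?}
\medskip

We answer both up to universal constants. Our starting point is the work of \citet{wang} on a different problem, the bias of sample means collected by reward-maximizing algorithms. They approximate the pull counts by the solution of a noisy index-equalization system, and use a Wald identity to express the bias through a covariance with that solution. We apply this idea to variance indices and squared errors. It shows that the $\sqrt T$ fluctuations cancel at first order.

\subsection{Contributions}

\emph{The rate on a fixed instance.}
On every instance with positive variances and finite moments, each sample mean produced by \texttt{GAFS-MAX} has MSE equal to $\Sigma/T+O(T^{-2})$ (Theorem~\ref{thm:gafs}). As a statement about fixed instances, the conjecture is thus false.

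\emph{Sharp characterization of regret.}
For a variance profile $\bv=(v_1,\dots,v_K)$, define
\begin{equation}\label{eq:rate}
\eps_T(\bv)=\sqrt{\frac{\sum_av_a}{T}}+\frac KT,
\qquad
\Psi_T(\bv)=\frac{\eps_T(\bv)^2}{T}\sum_{a=1}^K\frac1{v_a+\eps_T(\bv)}.
\end{equation}
We give an anytime algorithm whose regret is at most a universal multiple of $\Psi_T(\sigma_1^2,\dots,\sigma_K^2)$, for all $T\ge K$ and all distributions on $[0,1]$ (Theorem~\ref{thm:rvi}). A matching lower bound holds near every small profile (Theorem~\ref{thm:lower}). On a fixed instance $\Psi_T\sim T^{-2}\sum_a1/\beta_a$, while its worst-case order is $(K/T)^{3/2}$. Hence the dependence on $\beta_{\min}$ is intrinsic at order $T^{-2}$ and avoidable at order $T^{-3/2}$. As a statement about the worst case over all bounded distributions, the conjecture is true.

\emph{A stopped empirical fluid approximation.}
\citet{wang} evaluate the reward noise at deterministic sample sizes. We evaluate it at the realized ones. On a fixed instance, the resulting approximation of the pull counts has bounded error in every $L^p$, and martingale identities still control its correlation with the squared error. Our estimates are uniform in $K$ and allow arbitrarily small variances.

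\subsection{Other related work}

Several recent papers study the surrogate loss $\E[\max_a\sigma_a^2/N_a]$, where $N_a$ is the number of pulls of arm $a$. \citet{aznag25} bound its excess by order $T^{-3/2}\sqrt{\log T}$, with a leading coefficient free of the smallest variance. This answers the question of \citet{carpentier} for the surrogate. They also obtain $\tilde O(T^{-2})$ when the maximum is replaced by a finite $p$-norm. \citet{wei} give exploration-free algorithms, and \citet{aznag26} prove local minimax lower bounds for the surrogate. \citet{shekhar} extend the problem to the estimation of distributions, and bound from below the expected deviation of the counts from the oracle allocation.

These criteria differ from the one studied here. The surrogate takes the maximum inside the expectation, so it is charged for first-order fluctuations of the counts. It also omits the dependence between a count and the corresponding sample mean.

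For one population and a sampling cost, second-order results are classical. \citet{woodroofe77}, \citet{chowmartinsek} and \citet{martinsek} show that stopping rules based on the sample variance lose the equivalent of a bounded number of observations, and \citet{woodroofe85} proves asymptotic local minimax bounds. Theorem~\ref{thm:gafs} is a counterpart for populations that share a fixed budget. Our index regularizes the sample variance as in \citet{chowrobbins}, and our moment identities are multi-arm versions of those of \citet{crt}. The lower bound uses the integration by parts behind the weighted van Trees inequality \citep{gill}.

\subsection{Notation}

We write $[K]=\{1,\dots,K\}$, $x^\pm=\max\{\pm x,0\}$, and $\|\cdot\|_p$ for the $L^p$ norm. The symbol $\asymp$ denotes equality up to universal constant factors, and $\tilde O$ hides powers of $\log T$. For a random variable $Z$ and a number $x>0$, we write $Z=\Os(x)$ if $\|Z\|_p\le C_px$ for every finite $p$. Here $C_p$ depends only on $p$ and on the moment constants in Assumption~\ref{ass:moments} and Condition~\ref{cond:eq} below. In particular, it does not depend on $K$, $T$, the arm or the index parameter $b$. Such bounds can be multiplied, by H\"older's inequality, and summed with deterministic weights, by Minkowski's inequality.

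\section{The MAB model}\label{sec:model}

The multi-armed bandit (MAB) has $K\ge2$ arms and a horizon $T\ge K$. Arm $a$ carries i.i.d.\ rewards $X_{a,1},X_{a,2},\dots$ with mean $\mu_a$ and variance $\sigma_a^2\ge0$, independent of the other arms. Put $Y_{a,i}=X_{a,i}-\mu_a$, $\bs=(\sigma_1^2,\dots,\sigma_K^2)$ and $\Sigma=\sum_a\sigma_a^2$.

In round $t$ an algorithm chooses an arm $A_t$, using past observations and independent external randomness, and observes that arm's next reward. Let $N_a(t)$ count the pulls of arm $a$ in the first $t$ rounds, and abbreviate $N_a=N_a(T)$. Let $\bar X_a(m)$ be the average of $X_{a,1},\dots,X_{a,m}$. Following \citet{antos}, we study
\[
\MSE_{a,T}=\E\bigl[(\bar X_a(N_a)-\mu_a)^2\bigr],
\qquad
\Reg_T=\max_{a\in[K]}\MSE_{a,T}-\frac\Sigma T .
\]

Let $\mathcal G_{a,m}$ be generated by $X_{a,1},\dots,X_{a,m}$, all rewards of the other arms, and the external randomness. Whether arm $a$ receives an $(m+1)$th pull by round $t$ is determined by $\mathcal G_{a,m}$. Thus, for deterministic $t$, the count $N_a(t)$ is a $(\mathcal G_{a,m})_{m\ge0}$-stopping time.

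We use the three sums
\[
S_a(m)=\sum_{i=1}^mY_{a,i},\qquad
V_a(m)=\sum_{i=1}^m(Y_{a,i}^2-\sigma_a^2),\qquad
Q_a(m)=\sum_{i=1}^m(X_{a,i}-\bar X_a(m))^2 .
\]
The last is nondecreasing in $m$, because it equals $\min_x\sum_{i\le m}(X_{a,i}-x)^2$. It satisfies
\begin{equation}\label{eq:Q}
Q_a(m)=\sigma_a^2m+V_a(m)-S_a(m)^2/m .
\end{equation}

\section{Variance Index Algorithms}

The plug-in estimate of the MSE after $m$ pulls is $I_a^0(m)=Q_a(m)/m^2$. Both algorithms below try to equalize it across arms. They differ in how they protect an arm whose variance is underestimated early on. Both begin by pulling each arm once, and may break ties in any non-anticipating way.

\begin{definition}[\texttt{GAFS-MAX}; \citealp{antos}]
Fix $\theta>0$. If $\min_aN_a(t-1)<\theta\sqrt t+1$, round $t$ is \emph{forced}, and an arm with the fewest pulls is chosen. Otherwise the algorithm chooses an arm maximizing $I_a^0(N_a(t-1))$.
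\end{definition}

\begin{definition}[Regularized variance index]
Fix $b\ge1$ and let
\[
I_a(m)=\frac{Q_a(m)+b}{m^2}.
\]
In round $t$, the algorithm \texttt{RVI}$(b)$ chooses an arm maximizing $I_a(N_a(t-1))$.
\end{definition}

\subsection{Empirical Fluid Approximation}

Dropping the noise in \eqref{eq:Q} turns $I_a$ into $\bar I_a(x)=(\sigma_a^2x+b)/x^2$. This function is continuous and strictly decreasing from $\infty$ to $0$, so the next system has a unique positive solution.

\begin{definition}[Fluid approximation]
The fluid counts $n_1,\dots,n_K$ and the fluid level $\lambda$ solve
\[
\bar I_a(n_a)=\lambda\quad(a\in[K]),\qquad \sum_an_a=T .
\]
We put $q_a=\sigma_a^2n_a+b=\lambda n_a^2$ and $H=\sum_a1/n_a$.
\end{definition}

Summing $\lambda n_a=\sigma_a^2+b/n_a$ over the arms gives
\begin{equation}\label{eq:fluid}
\lambda T=\Sigma+bH,
\qquad
\frac{\sigma_a^2}{n_a}=\frac\Sigma T+\frac{bH}T-\frac b{n_a^2}.
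\end{equation}

As in \citet{wang}, we next restore the leading noise term and hold it fixed. This gives the equations $(\sigma_a^2\tilde n_a+b+V_a(N_a))/\tilde n_a^2=\tilde\lambda$ with $\sum_a\tilde n_a=T$. We need only the solution of their linearization at the fluid point.

\begin{definition}[Stopped empirical fluid approximation]
Set $\tilde n_a=n_a(1+\ell_a)$, where
\[
\ell_a=\alpha_a\Bigl(e_a-\sum_{c}\pi_ce_c\Bigr),\qquad
e_a=\frac{V_a(N_a)}{q_a},\qquad
\alpha_a=\frac{q_a}{q_a+b},\qquad
\pi_a=\frac{\alpha_an_a}{\sum_c\alpha_cn_c}.
\]
\end{definition}

Using $V_a(\lfloor n_a\rfloor)$ instead would typically change $\tilde n_a$ by order $T^{1/4}$, whereas we need constant accuracy. With $V_a(N_a)$, the variable $\ell_a$ is still tractable, being a linear combination of stopped martingales with deterministic coefficients.

\section{Main Results}

We first state a formula for the MSE under any algorithm that nearly equalizes the indices. We then apply it to the two algorithms and give the lower bound.

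\subsection{Conditions}

\begin{assumption}\label{ass:moments}
There are constants $\gamma_p\ge1$ such that $\E|Y_{a,1}|^p\le\gamma_p\sigma_a^2$ for all arms $a$ and all integers $p\ge2$.
\end{assumption}

All distributions on $[0,1]$ satisfy this with $\gamma_p=1$. All Gaussian distributions of variance at most one satisfy it with a common sequence. Any fixed instance with finite moments of all orders satisfies it with some sequence.

\begin{condition}\label{cond:eq}
There are random variables $\Lambda>0$ and $\kappa\ge0$, and random integers $1\le M_a\le N_a$, such that for every arm $a$ the last $N_a-M_a$ rounds all pull arm $a$, and
\begin{equation}\label{eq:sandwich}
\Bigl(1+\frac\kappa{M_a}\Bigr)^{-1}I_a(M_a)\le\Lambda\le\Bigl(1+\frac\kappa{N_a}\Bigr)I_a(N_a).
\end{equation}
Moreover, $\|\kappa\|_p\le\kappa_p$ for every $p\ge1$, with finite constants $\kappa_p$.
\end{condition}

Two counts are needed because a pull can raise a variance index. At time $T$, one arm may be in the middle of an excursion above the common level $\Lambda$.

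\subsection{A general MSE formula}

\begin{theorem}\label{thm:general}
Let $b\ge1$ and $T\ge bK$. Under Assumption~\ref{ass:moments} and Condition~\ref{cond:eq}, every arm satisfies
\[
\Bigl|\MSE_{a,T}-\frac{\sigma_a^2}{n_a}\Bigr|\le C_0\Bigl(\frac1{n_a^2}+\frac HT\Bigr),
\]
where $C_0$ depends only on the sequences $(\gamma_p)$ and $(\kappa_p)$.
\end{theorem}

The term $1/n_a^2$ comes from the arm's own noise, and $H/T$ comes from the shared budget. The first can be much larger than the second when arm $a$ has small variance. Since $C_0$ does not depend on $b$, a large enough $b$ offsets it through the term $-b/n_a^2$ in \eqref{eq:fluid}.

\subsection{The \texttt{RVI} and \texttt{GAFS-MAX} cases}

\begin{theorem}\label{thm:rvi}
Let Assumption~\ref{ass:moments} hold. There is a constant $b_0\ge1$, depending only on $(\gamma_p)$, such that for every $b\ge b_0$ and $T\ge K$, the algorithm \texttt{RVI}$(b)$ satisfies
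\[
\Reg_T\le C\,\Psi_T(\bs).
\]
The constant $C$ depends only on $b$ and $(\gamma_p)$.
\end{theorem}

For rewards in $[0,1]$ and $b=b_0$, both constants are universal. Since $\Psi_T\le K\eps_T/T$, the theorem implies
\begin{equation}\label{eq:rmse}
\max_a\sqrt{\MSE_{a,T}}\le\sqrt{\frac\Sigma T}+\frac{CK}T
\end{equation}
with no lower bound on the variances.

\begin{theorem}\label{thm:gafs}
Fix $\theta>0$ and an instance with positive variances and finite moments of all orders. Under \texttt{GAFS-MAX}, every arm satisfies
\[
\MSE_{a,T}=\frac\Sigma T+O(T^{-2})\qquad\text{as }T\to\infty .
\]
The same holds under \texttt{RVI}$(b)$ for every fixed $b\ge1$.
\end{theorem}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
There are universal constants $0<c_\star<1<C_\star$ with the following property. Let $\bv\in[0,\infty)^K$ satisfy $\max_av_a+\eps_T(\bv)\le c_\star$. For every algorithm and all estimators $\hat\mu_1,\dots,\hat\mu_K$ based on its data, there is a Bernoulli instance with
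\begin{equation}\label{eq:box}
v_a\le\sigma_a^2\le C_\star\bigl(v_a+\eps_T(\bv)\bigr)\qquad(a\in[K])
\end{equation}
on which
\[
\max_a\E\bigl[(\hat\mu_a-\mu_a)^2\bigr]-\frac\Sigma T\ge c_\star\Psi_T(\bv).
\]
\end{theorem}

The algorithm and the estimators may depend on $T$ and $\bv$. Shrinkage toward the known range of the means can gain as much as the order of the claimed bound. The proof must therefore show that the cost of learning the variances exceeds this gain.

\section{Implication for the minimax regret}

The minimax regret over a class is the infimum, over algorithms, of the supremum of $\Reg_T$ over the class. The following statements are unchanged if arbitrary estimators replace the sample means.

\begin{corollary}\label{cor:minimax}
Consider rewards in $[0,1]$.
\begin{enumerate}
\item[(i)] For $\bv$ as in Theorem~\ref{thm:lower}, the minimax regret over the class \eqref{eq:box} is $\asymp\Psi_T(\bv)$.
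\item[(ii)] For $0\le v\le c_\star/2$ and $T\ge16K/c_\star^2$, the minimax regret over the class $\{\min_a\sigma_a^2\ge v\}$ is
\[
\asymp\frac{(K/T)^2}{v+\sqrt{K/T}}.
\]
\end{enumerate}
The algorithm \texttt{RVI}$(b_0)$ attains all these rates simultaneously.
\end{corollary}

\begin{proof}
On the class \eqref{eq:box} we have $\Sigma/T\le2C_\star\eps_T(\bv)^2$. Hence $\eps_T(\bs)\asymp\eps_T(\bv)$ and $\Psi_T(\bs)\asymp\Psi_T(\bv)$, and (i) follows from Theorems~\ref{thm:rvi} and~\ref{thm:lower}.

For the upper bound in (ii), use $\eps_T(\bs)\le2\sqrt{K/T}$ and the monotonicity of $x\mapsto x^2/(v+x)$. For the lower bound, let $\bv$ have $\lfloor K/2\rfloor$ coordinates equal to $v$ and the others equal to $c_\star/2$. Then $\eps_T(\bv)\asymp\sqrt{K/T}$ and $\eps_T(\bv)\le c_\star/2$, so Theorem~\ref{thm:lower} applies.
\end{proof}

\paragraph{Positive variances.}
Fix $\bv$ with coordinates in $(0,c_\star)$ and let $T$ be large. Then \eqref{eq:box} determines every variance, and hence every share $\beta_a$, up to a constant factor. The minimax regret on this class is $\asymp T^{-2}\sum_a1/\beta_a$. No algorithm can remove the factor $1/\beta_{\min}$ at this order.

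\paragraph{Vanishing variances.}
The contribution of an arm to $\Psi_T$ stops growing once its variance falls below $\eps_T$. Taking $v=0$ in part (ii), the minimax regret over all distributions on $[0,1]$ is $\asymp(K/T)^{3/2}$. This rate is reached when half of the arms have constant variance and the other half have variance of order $\sqrt{K/T}$.

\section{Proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Put
\[
u_a=\frac{N_a}{n_a}-1,\qquad w_a=\frac{n_a}T,\qquad
h=\sum_a\frac{w_a}{q_a}=\frac H{\lambda T},\qquad
d_a=\Bigl(\frac1{q_a}+h\Bigr)^{1/2}.
\]
Since $q_a\ge1$, we have $h\le1$ and
\begin{equation}\label{eq:d}
d_a^2\le2,\qquad q_ad_a^2\ge1,\qquad \sum_aw_ad_a^2=2h,\qquad
\frac{q_ad_a^2}{n_a^2}=\frac1{n_a^2}+\frac HT .
\end{equation}
We begin with exact identities that hold for every algorithm.

\begin{lemma}\label{lem:identities}
Let $U_a=S_a(N_a)^2-\sigma_a^2N_a$. Then $\E U_a=\E V_a(N_a)=0$ and
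\[
\E[U_aV_c(N_c)]=\one\{a=c\}\Bigl(2n_a\E[Y_{a,1}^3]\,\E[u_aS_a(N_a)]+\Var(Y_{a,1}^2)\,\E N_a\Bigr).
\]
\end{lemma}

\begin{proof}
Use the round-by-round filtration, with the external randomness revealed at time zero, so that $A_t$ is predictable. The processes $S_a(N_a(t))$, $V_a(N_a(t))$ and $S_a(N_a(t))^2-\sigma_a^2N_a(t)$ are martingales with finite moments. They move only when $A_t=a$. If the centered reward is then $Y$, their increments are respectively
\[
Y,\qquad Y^2-\sigma_a^2,\qquad 2S_a(N_a(t-1))Y+Y^2-\sigma_a^2 .
\]
Martingales of different arms never move together and are therefore orthogonal. For $c=a$, summing the conditional covariances gives
\[
\E[U_aV_a(N_a)]=\sum_{t=1}^T\E\Bigl[\one\{A_t=a\}\bigl(2\E[Y_{a,1}^3]\,S_a(N_a(t-1))+\Var(Y_{a,1}^2)\bigr)\Bigr].
\]
By predictability, $S_a(N_a(t-1))$ can be replaced by its terminal value $S_a(N_a)$. Finally, $\E[N_aS_a(N_a)]=n_a\E[u_aS_a(N_a)]$, because $\E S_a(N_a)=0$.
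\end{proof}

The next two lemmas are proved in Appendix~\ref{app:upper}, under the hypotheses of the theorem. The first gives the accuracy of the fluid approximation.

\begin{lemma}\label{lem:local}
Let $1+R_a$ be the largest of $N_a/n_a$, $M_a/n_a$, $\Lambda/\lambda$ and their reciprocals. Then $R_a=\Os(d_a)$. Moreover, for $m\in\{M_a,N_a\}$,
\[
S_a(m)=\Os(\sqrt{q_a}),\qquad S_a(m)^2/m=\Os(1).
\]
\end{lemma}

The second shows that the empirical fluid approximation squares the relative error.

\begin{lemma}\label{lem:tracking}
We have $u_a-\ell_a=(N_a-\tilde n_a)/n_a=\Os(d_a^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix an arm, drop its subscript, and write $S=S(N)$. By Lemma~\ref{lem:local},
\[
\frac1{(1+u)^2}=1-2u+\frac{u^2(3+2u)}{(1+u)^2}=1-2u+\Os(d^2).
\]
We have $S^2=\Os(q)$ and $\E S^2=\sigma^2n(1+\E u)$. Since $\E\ell=0$, Lemma~\ref{lem:tracking} gives $\E u=O(d^2)$. Using $\sigma^2n\le q$, we obtain
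\[
n^2\,\MSE_{a,T}=\E\frac{S^2}{(1+u)^2}=\sigma^2n-2\E[S^2\ell]+O(qd^2).
\]
Next, $S^2=U+\sigma^2n+\sigma^2nu$, and both $u$ and $\ell$ are $\Os(d)$. Therefore $\E[S^2\ell]=\E[U\ell]+O(qd^2)$.

Assumption~\ref{ass:moments} gives $|\E Y^3|\le\gamma_3\sigma^2$ and $\Var(Y^2)\le\gamma_4\sigma^2$. By Lemmas~\ref{lem:identities} and~\ref{lem:local},
\[
\E[U\ell]=\frac{\alpha(1-\pi)}q\Bigl(2n\E[Y^3]\,\E[uS]+\Var(Y^2)\,\E N\Bigr)=O(d\sqrt q+1).
\]
This is $O(qd^2)$, because $qd^2\ge1$. Dividing by $n^2$ and applying the last identity in \eqref{eq:d} proves the theorem. All implied constants depend only on $(\gamma_p)$ and $(\kappa_p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rvi}}\label{sec:proof-rvi}

\paragraph{Verifying Condition~\ref{cond:eq}.}
Let
\[
\Lambda=\min_{K\le t\le T}\ \max_aI_a(N_a(t)).
\]
Let $t^*$ be the last time attaining the minimum, and put $M_a=N_a(t^*)$. Then $I_a(M_a)\le\Lambda$ for every arm. After $t^*$ the largest index exceeds $\Lambda$, while an arm that has not been pulled since $t^*$ has index at most $\Lambda$. By induction, rounds $t^*+1,\dots,T$ all pull the same arm. For every other arm, $M_a=N_a$.

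If $N_a=1$, then $I_a(N_a)=b\ge\Lambda$, since all indices equal $b$ at time $K$. If $N_a\ge2$, arm $a$ had the largest index just before its last pull. Monotonicity of $Q_a$ then gives
\[
\Lambda\le I_a(N_a-1)\le\Bigl(\frac{N_a}{N_a-1}\Bigr)^2I_a(N_a)\le\Bigl(1+\frac6{N_a}\Bigr)I_a(N_a).
\]
Thus Condition~\ref{cond:eq} holds with $\kappa=6$ for every $b\ge1$.

\paragraph{Bounding the regret.}
Write $\eps=\eps_T(\bs)$. The fluid equation implies $1/n_a\le\min\{\lambda/\sigma_a^2,\sqrt{\lambda/b}\}$. By \eqref{eq:fluid}, $\lambda T\le\Sigma+K\sqrt{b\lambda}$, and so $\sqrt\lambda\le\sqrt{\Sigma/T}+\sqrt b\,K/T\le\sqrt b\,\eps$. Consequently, for every $b\ge1$,
\begin{equation}\label{eq:n-bound}
\frac1{n_a}\le\min\Bigl\{\frac{b\eps^2}{\sigma_a^2},\eps\Bigr\}\le\frac{2b\eps^2}{\sigma_a^2+\eps}.
\end{equation}
Take $b_0=\max\{1,C_0\}$, with $C_0$ from Theorem~\ref{thm:general} for $\kappa_p=6$. For $b\ge b_0$ and $T\ge bK$, that theorem and \eqref{eq:fluid} give
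\[
\MSE_{a,T}-\frac\Sigma T\le\frac{(b+C_0)H}T-\frac{b-C_0}{n_a^2}\le\frac{2bH}T\le4b^2\,\Psi_T(\bs).
\]

Suppose finally that $K\le T<bK$. Assumption~\ref{ass:moments} implies $\sigma_a^2\le\gamma_4$, and $\eps\ge K/T>1/b$. Hence $\Psi_T(\bs)$ is bounded below by a positive constant depending only on $b$ and $\gamma_4$. Doob's inequality on dyadic blocks gives
\[
\MSE_{a,T}\le\sum_{i\ge0}4^{-i}\,\E\max_{m\le2^{i+1}}S_a(m)^2\le16\gamma_4 .
\]
Enlarging $C$ covers this range. \qed

\subsection{Proof of Theorem~\ref{thm:gafs}}

Constants in this proof may depend on the instance and the algorithm, and $T$ is large. By \eqref{eq:n-bound}, $1/n_a=O(1/T)$. In view of \eqref{eq:fluid} and Theorem~\ref{thm:general}, it suffices to verify Condition~\ref{cond:eq} with constants $\kappa_p$ that do not depend on $T$. This was done above for \texttt{RVI}$(b)$. We now do it for \texttt{GAFS-MAX}, taking $b=1$ in the analysis.

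Let $\mathcal E$ be the event that
\[
\sigma_a^2/2\le Q_a(m)/m\le2\sigma_a^2\qquad\text{for all $a$ and all }T^{1/3}\le m\le T .
\]
By \eqref{eq:Q} and the maximal inequality \eqref{eq:maximal} in Appendix~\ref{app:upper}, $Q_a(m)/m-\sigma_a^2=\Os(m^{-1/2})$. Markov's inequality and a union bound give $\Pp(\mathcal E^c)=O(T^{-p})$ for every $p$.

\paragraph{Forced rounds stop early.}
For all large $t$, we have $\min_aN_a(t)\ge\theta\sqrt{t/2}$ on every path. Otherwise all rounds in $(t/2,t]$ are forced. Any $K$ consecutive forced rounds raise the smallest count, so it would be at least $\lfloor t/(2K)\rfloor$, a contradiction.

Now work on $\mathcal E$ and let $T^{3/4}\le t\le T$. Some arm $c$ has $N_c(t)\ge t/K$. Let $s\ge t/K$ be the round of its last pull up to time $t$. Then $N_c(s-1)\ge t/(2K)\ge\theta\sqrt T+1$, so round $s$ is not forced. By the previous paragraph, all counts at time $s-1$ exceed $T^{1/3}$. For every arm $a$, therefore,
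\[
\frac{\sigma_a^2}{2N_a(s-1)}\le I_a^0(N_a(s-1))\le I_c^0(N_c(s-1))\le\frac{4K\sigma_c^2}t .
\]
Hence $N_a(t)\ge t\sigma_{\min}^2/(8K\sigma_{\max}^2)$. With $t_0=\lceil T^{3/4}\rceil$, it follows that no round after $t_0$ is forced and that every arm is pulled after $t_0$.

\paragraph{Verifying Condition~\ref{cond:eq}.}
On $\mathcal E$, define $\Lambda$ and $M_a$ as in Section~\ref{sec:proof-rvi}, using $I_a^0$ and the times $t_0\le t\le T$. Then $\Lambda>0$. The same argument shows that the last $N_a-M_a$ rounds pull arm $a$, and that
\[
I_a^0(M_a)\le\Lambda\le(1+6/N_a)\,I_a^0(N_a).
\]
For $m\in\{M_a,N_a\}$ we also have $I_a^0(m)\le I_a(m)\le(1+2/(\sigma_a^2m))I_a^0(m)$. Thus \eqref{eq:sandwich} holds on $\mathcal E$ with $\kappa=\max\{6,2/\sigma_{\min}^2\}$.

On $\mathcal E^c$, take $M_a=N_a$, $\Lambda=\max_aI_a(N_a)$ and $\kappa=T^3\Lambda$. Then \eqref{eq:sandwich} holds because $I_a(N_a)\ge T^{-2}$. Here $\kappa\le T^3(1+\sum_aQ_a(T))$, which has norm $O(T^4)$ in every $L^p$. H\"older's inequality gives $\|\kappa\one_{\mathcal E^c}\|_p\to0$, which completes the verification. \qed

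\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

\paragraph{Proof strategy.}
For half of the arms we use a nearly flat prior on an interval whose endpoints have a large ratio $A$. The gain from shrinkage comes from the two ends of the interval. The cost of learning the variance accumulates over all dyadic scales in between, and is larger by a factor of order $\log A$.

\paragraph{The prior.}
Let $A\ge16$ be a constant to be chosen. Set
\[
B=A^4,\qquad c_\star=\frac1{8AB},\qquad C_\star=2AB .
\]
Write $\eps=\eps_T(\bv)$, $z_a=v_a+B\eps$, $Z=\sum_az_a$ and $\lambda_0=AZ/T$. From \eqref{eq:rate},
\begin{equation}\label{eq:Z}
\frac{\eps^2}2\le\frac ZT\le2B\eps^2,
\qquad\text{and hence}\qquad
\frac{\lambda_0}{z_a^2}\le\frac2{A^3}.
\end{equation}
Order the arms so that $z_1\le\dots\le z_K$, and let $\mathcal W=\{1,\dots,\lfloor K/2\rfloor\}$. Then
\begin{equation}\label{eq:halves}
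\sum_{a\notin\mathcal W}z_a\ge\frac Z2,\qquad
\sum_{a\in\mathcal W}\frac1{z_a}\ge\frac13\sum_{a=1}^K\frac1{z_a}.
\end{equation}
Put $r_a=2Az_a\le1/4$. Let $l_a=2z_a$ for $a\in\mathcal W$ and $l_a=Az_a$ otherwise. Draw the Bernoulli means $\mu_a$ independently, with densities
\[
\varphi_a(\mu)\propto(1-l_a/\mu)^4(1-\mu/r_a)^4,\qquad l_a\le\mu\le r_a .
\]
Write $s(\mu)=\mu(1-\mu)$ and $s_a=s(\mu_a)=\sigma_a^2$. On the support of the prior, $3\mu_a/4\le s_a\le\mu_a$. Thus $z_a\le s_a\le2Az_a$, and \eqref{eq:box} holds.

In this subsection and Appendix~\ref{app:lower}, $\E$ also averages over the prior. We write $\lambda=\Sigma/T$ and $n_a=s_a/\lambda$, which is the fluid solution for $b=0$. By \eqref{eq:halves},
\begin{equation}\label{eq:level}
\frac{\lambda_0}4\le\lambda\le2\lambda_0,\qquad \sum_{a\notin\mathcal W}s_a\ge\frac{3\Sigma}{16}.
\end{equation}
Define a truncated count and an allocation loss by
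\[
m_a=\frac{z_a}{8\lambda_0},\qquad N_a'=\max\{N_a,m_a\},\qquad
D_a=\frac{(s_a-\lambda N_a')^2}{N_a'}.
\]
Note that $m_a\le n_a/4$. We may assume that the estimators take values in $[0,1]$, since clipping reduces their error. Let $\mathcal R(\boldsymbol\mu)$ be their regret on the instance $\boldsymbol\mu$.

The next two lemmas are proved in Appendix~\ref{app:lower}. Their constants $C_1,c_1>0$ are universal and do not depend on $A$.

\begin{lemma}\label{lem:gain}
We have
\[
\E[\Sigma\,\mathcal R(\boldsymbol\mu)]\ge\sum_{a=1}^K\Bigl(\frac{\E D_a}4-C_1\frac{\lambda_0^2}{Az_a}\Bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:cost}
Every $a\in\mathcal W$ satisfies $\E D_a\ge c_1\log(A/8)\,\lambda_0^2/(Az_a)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $A$ so that $c_1\log(A/8)/12\ge C_1+1$. Since $D_a\ge0$, the two lemmas and \eqref{eq:halves} give
\[
\E[\Sigma\,\mathcal R(\boldsymbol\mu)]\ge\frac{\lambda_0^2}A\sum_a\frac1{z_a}.
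\]
We have $0<\Sigma\le2\lambda_0T$ and $z_a\le B(v_a+\eps)$. By \eqref{eq:Z}, the supremum of $\mathcal R$ over the support is at least
\[
\frac{\lambda_0}{2AT}\sum_a\frac1{z_a}=\frac Z{2T^2}\sum_a\frac1{z_a}\ge\frac{\Psi_T(\bv)}{4B}>c_\star\Psi_T(\bv).\qedhere
\]
\end{proof}

\section{Concluding Remarks}

For the mean-squared-error criterion of \citet{antos}, the minimax regret has order $T^{-2}$ when the variances are bounded below by a small constant, and order $(K/T)^{3/2}$ without such a bound. The function $\Psi_T$ describes the transition. One index rule follows it throughout, with no confidence level, forced sampling or knowledge of the horizon.

Our bounds are sharp only up to constants, and we have not computed a numerical value for $b_0$. Theorem~\ref{thm:gafs} allows $b=1$, and it would be useful to know whether \eqref{eq:rmse} does too. We also leave open the exact coefficient of $T^{-2}$ for a given algorithm. Finding it would require the limiting behavior of the index overshoot, which Lemma~\ref{lem:overshoot} only bounds.

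\appendix

\section{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:tracking}}\label{app:upper}

Throughout this appendix, $C$ depends only on $(\gamma_p)$ and $(\kappa_p)$. We omit the arm subscript when only one arm is involved.

\subsection{Preliminaries}

Some arm has $n_c\ge T/K\ge b$. Since $\sigma_c^2\le\gamma_4$, this gives $\lambda\le(\gamma_4+1)/b$. Every arm therefore has $n^2\ge b/\lambda\ge b^2/(\gamma_4+1)$, and so
\begin{equation}\label{eq:qn}
\sigma^2\le\lambda n=q/n\le C .
\end{equation}

The inequality of \citet{rosenthal} states that, for i.i.d.\ centered variables $Z_i$ and $p\ge2$,
\[
\E\Bigl|\sum_{i\le m}Z_i\Bigr|^p\le C_p\bigl\{(m\E Z_1^2)^{p/2}+m\E|Z_1|^p\bigr\}.
\]
For integers $p\ge2$, Assumption~\ref{ass:moments} bounds the $p$th absolute moments of both $Y$ and $Y^2-\sigma^2$ by a constant times $\sigma^2$. With Doob's inequality we get, for all $x\ge0$,
\begin{equation}\label{eq:maximal}
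\max_{0\le m\le x}\bigl(|S(m)|+|V(m)|\bigr)=\Os\bigl(\sqrt{\sigma^2x+1}\bigr).
\end{equation}

For integers $m\ge1$, put $G(m)=\sigma^2m+b$ and $\rho(m)=\max\{m/n,n/m\}$. Then $G(m)\ge1$ and $q/\rho(m)\le G(m)\le q\rho(m)$. The next lemma controls the index at all sample sizes at once.

\begin{lemma}\label{lem:envelope}
There are nonnegative random variables $\zeta,\xi=\Os(1)$ such that, for all $m\ge1$,
\begin{align}
\frac{|S(m)|+|V(m)|}{\sqrt{G(m)}}+\frac{S(m)^2}m&\le\zeta\,\rho(m)^{1/12},\label{eq:zeta}\\
\Bigl(1+\frac\kappa m\Bigr)\max\Bigl\{\frac{I(m)}{\bar I(m)},\frac{\bar I(m)}{I(m)}\Bigr\}&\le\Bigl(1+\frac\xi{\sqrt q}\Bigr)\rho(m)^{3/4}.\label{eq:xi}
\end{align}
\end{lemma}

\begin{proof}
Consider the blocks $2^in\le m<2^{i+1}n$, $i\in\mathbb Z$, that contain a positive integer. By \eqref{eq:maximal} and $\sigma^2\le\gamma_4$, the maximum of the left side of \eqref{eq:zeta} over each block is $\Os(1)$. On block $i$ we have $\rho(m)\ge2^{|i|-1}$. Let $\zeta$ be the sum of the block maxima with weights $2^{-(|i|-1)/12}$. This proves \eqref{eq:zeta}.

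Fix $m$, write $G=G(m)$ and $\rho=\rho(m)$, and let $z=|Q(m)+b-G|/\sqrt G$. By \eqref{eq:Q} and \eqref{eq:zeta}, $z\le\zeta\rho^{1/12}$. The ratio $r=I(m)/\bar I(m)=(Q(m)+b)/G$ satisfies $|r-1|=z/\sqrt G$.

If $z/\sqrt G\le1/2$, then $1/r\le1+2z/\sqrt G$. Otherwise $Q(m)+b\ge1$ gives $1/r\le G\le8z^3/\sqrt G$. In both cases,
\[
\max\{r,1/r\}\le1+\frac{2z+8z^3}{\sqrt G}\le1+(2\zeta+8\zeta^3)\frac{\rho^{3/4}}{\sqrt q}.
\]
Also $1/m\le m^{-1/2}\le C\sqrt{\rho/q}$, by \eqref{eq:qn}. Hence \eqref{eq:xi} holds with $\xi=C\kappa+(1+\kappa)(2\zeta+8\zeta^3)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

Put
\[
x=\log\frac\Lambda\lambda,\qquad y_a=\log\frac{N_a}{n_a},\qquad y_a'=\log\frac{M_a}{n_a},\qquad
\eta_a=\log\Bigl(1+\frac{\xi_a}{\sqrt{q_a}}\Bigr).
\]
The function $f_a(y)=\log(\bar I_a(n_ae^y)/\lambda)$ vanishes at zero, and its derivative lies in $[-2,-1]$. By \eqref{eq:sandwich} and \eqref{eq:xi},
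\[
f_a(y_a')-\tfrac34|y_a'|-\eta_a\le x\le f_a(y_a)+\tfrac34|y_a|+\eta_a .
\]
The right inequality gives $y_a\le4(\eta_a-x)$ when $y_a\ge0$, and $y_a\le(\eta_a-x)/3$ when $y_a\le0$. The left gives $y_a'\ge-4(\eta_a+x)$ when $y_a'\le0$, and $y_a'\ge-(\eta_a+x)/3$ when $y_a'\ge0$. In all cases,
\begin{equation}\label{eq:y}
-4\eta_a-4x^++\frac{x^-}3\le y_a'\le y_a\le4\eta_a+4x^--\frac{x^+}3 .
\end{equation}

We now use the budget constraint $\sum_aw_ae^{y_a}=1$. Let $\Xi=\sum_aw_ae^{4\eta_a}$. If $x\ge0$, then \eqref{eq:y} gives $1\le e^{-x/3}\,\Xi$. If $x<0$, then \eqref{eq:y} and Jensen's inequality give
\[
1\ge e^{|x|/3}\sum_aw_ae^{-4\eta_a}\ge e^{|x|/3}/\Xi .
\]
Thus $e^{|x|}\le\Xi^3$, and \eqref{eq:y} yields $1+R_a\le e^{4\eta_a}\Xi^{12}$.

We have $e^{4\eta_a}=1+\Os(q_a^{-1/2})$. Since $\sum_aw_aq_a^{-1/2}\le\sqrt h$, it follows that $\Xi=1+\Os(\sqrt h)$. This step averages over the arms, so its constants do not depend on $K$. We conclude that $R_a=\Os(d_a)$. The bounds on $S_a(m)$ follow from \eqref{eq:zeta}, because $\rho(m)\le1+R_a$ for $m\in\{M_a,N_a\}$. \qed

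\subsection{Proof of Lemma~\ref{lem:tracking}}

We first bound the amount by which a terminal index misses the common level.

\begin{lemma}\label{lem:overshoot}
The overshoot $\omega=Q(N)+b-\Lambda N^2$ is $\Os(qd^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:qn} and Lemma~\ref{lem:local}, $\kappa\Lambda N=\Os(1)$. The right inequality in \eqref{eq:sandwich} gives $\omega\ge-\kappa\Lambda N$. Since $qd^2\ge1$, only an upper bound remains.

Put $j=N-M$. The left inequality in \eqref{eq:sandwich} reads $Q(M)+b\le\Lambda M^2+\kappa\Lambda M$. Together with \eqref{eq:Q}, it gives
\[
\omega\le V(N)-V(M)+\sigma^2j-\Lambda(N+M)j+\frac{S(M)^2}M+\kappa\Lambda M .
\]
The last two terms are $\Os(1)$. We also have $j\le2nR$ and
\[
\Lambda(N+M)\ge\frac{2\lambda n}{(1+R)^2}\ge2\sigma^2(1-2R).
\]
Hence $\sigma^2j-\Lambda(N+M)j\le-\sigma^2j+8qR^2$. The last $j$ rounds all pull this arm, so $M=N_a(T-j)$. Therefore
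\[
\omega\le W+8qR^2+\Os(1),\qquad
W=\max_{0\le k\le T}\bigl\{V(N_a(T))-V(N_a(T-k))-\sigma^2k\bigr\}.
\]

It suffices to show that $W=\Os(1)$. If $\sigma=0$, then $W=0$. Otherwise, for $i\ge0$, let
\[
k_i=\min\{T,\lfloor2^i/\sigma^2\rfloor\},\qquad
\Delta_i=\max_{0\le k\le k_i}\bigl|V(N_a(T))-V(N_a(T-k))\bigr| .
\]
The count $\tau=N_a(T-k_i)$ is a bounded stopping time, so the rewards of arm $a$ after the first $\tau$ are again i.i.d.\ with the same law. By \eqref{eq:maximal},
\[
\Delta_i\le2\max_{0\le m\le k_i}|V(\tau+m)-V(\tau)|=\Os(2^{i/2}).
\]
A term of $W$ with $\sigma^2k\le1$ is at most $\Delta_0$. A term with $2^{i-1}<\sigma^2k\le2^i$, where $i\ge1$, is at most $(\Delta_i-2^{i-1})^+\le4^{1-i}\Delta_i^3$. Thus
\[
0\le W\le\Delta_0+\sum_{i\ge1}4^{1-i}\Delta_i^3=\Os(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tracking}]
Let $g=\Lambda/\lambda-1$. By Lemma~\ref{lem:local}, both $g$ and $u_a$ are $\Os(d_a)$ for every arm $a$. By \eqref{eq:Q},
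\[
\frac{\omega_a}{q_a}=1+\frac{\sigma_a^2n_a}{q_a}u_a+e_a-\frac{S_a(N_a)^2}{N_aq_a}-(1+g)(1+u_a)^2 .
\]
Here $(1+g)(1+u_a)^2=1+g+2u_a+\Os(d_a^2)$ and $2-\sigma_a^2n_a/q_a=1/\alpha_a$. Lemmas~\ref{lem:local} and~\ref{lem:overshoot} therefore give
\[
u_a=\alpha_a(e_a-g+r_a),\qquad r_a=\Os(d_a^2).
\]
The budget constraint $\sum_an_au_a=0$ determines the common level: $g=\sum_c\pi_c(e_c+r_c)$. Since $1/2\le\alpha_c\le1$, we have $\pi_c\le2w_c$. By \eqref{eq:d}, $\sum_c\pi_cr_c=\Os(h)$. Substituting for $g$ and using $h\le d_a^2$ gives $u_a=\ell_a+\Os(d_a^2)$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:gain} and~\ref{lem:cost}}\label{app:lower}

We use the notation of Section~\ref{sec:proof-lower}, fix an arm $a$, and omit its subscript. The constants $c,C>0$ are universal and do not depend on $A$. Since $r\ge2l$,
\begin{equation}\label{eq:normalizer}
cr\le\int_l^r(1-l/\mu)^4(1-\mu/r)^4\,d\mu\le r .
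\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
\emph{Curvature of the prior.}
On $(l,r)$ define
\[
J=4-\Bigl(\frac{s\varphi'}\varphi\Bigr)'=4+\frac{4l(1-l)}{(\mu-l)^2}+\frac{4\{(r-\mu)s'+s\}}{(r-\mu)^2}.
\]
Thus $0<J\le4+4l/(\mu-l)^2+4r/(r-\mu)^2$. Integrating against $\varphi$ and using \eqref{eq:normalizer},
\begin{equation}\label{eq:J}
\E J\le4+\frac Cr\Bigl(\int_l^r\frac l{\mu^2}\,d\mu+1\Bigr)\le\frac C{Az},
\qquad
\E J^2\le C+\frac Cr\Bigl(\int_l^r\frac{l^2}{\mu^4}\,d\mu+\frac1r\Bigr)\le\frac C{z^2}.
\end{equation}

\emph{A posterior information inequality.}
Condition on the data and the external randomness. Suppose the arm produced $k$ ones in $N$ pulls. The likelihood factorizes over the arms, so the posterior density of its mean is $g\propto\varphi(\mu)\mu^k(1-\mu)^{N-k}$. Put
\[
\psi=-\frac{(s^2g)'}{sg}=-\Bigl(2s'+\frac{s\varphi'}\varphi+k-N\mu\Bigr),
\qquad\text{so that}\qquad \psi'=N+J .
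\]
At the endpoints, $g$ vanishes to fourth order and $\psi$ has simple poles. Integration by parts thus has no boundary terms, and gives
\[
\int(\mu-\hat\mu)\psi sg=\int s^2g,\qquad \int\psi^2sg=\int(N+J)s^2g .
\]
The variable $N'$ is a function of the data. Expanding $\int(\mu-\hat\mu-\psi/N')^2sg\ge0$ and averaging over the data yields
\begin{equation}\label{eq:vantrees}
\E[s(\hat\mu-\mu)^2]\ge\E\Bigl[\frac{2s^2}{N'}-\frac{s^2N}{N'^2}-\frac{s^2J}{N'^2}\Bigr].
\end{equation}

\emph{Two pointwise bounds.}
First,
\begin{equation}\label{eq:point1}
\frac{2s^2}{N'}-\frac{s^2N}{N'^2}+\lambda^2N-2\lambda s\ge\frac D2 .
\end{equation}
If $N\ge m$, the left side equals $D$. If $N<m$, then $\lambda m\le s/4$ shows that it is at least $s^2/m-2\lambda s\ge s^2/(2m)\ge D/2$. Second,
\begin{equation}\label{eq:point2}
\frac{s^2J}{N'^2}\le\frac D4+4\lambda^2J+\frac{4s^2J^2}{m^3}.
\end{equation}
If $\lambda N'\ge s/2$, the left side is at most $4\lambda^2J$. Otherwise $D\ge s^2/(4N')$, and \eqref{eq:point2} follows from $J/N'\le1/16+4J^2/N'^2$.

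By \eqref{eq:level}, \eqref{eq:J}, $s\le2Az$ and \eqref{eq:Z}, the last two terms of \eqref{eq:point2} have total expectation at most
\[
\frac{C\lambda_0^2}{Az}+\frac{CA^2\lambda_0^3}{z^3}\le\frac{C_1\lambda_0^2}{Az}.
\]
Combining \eqref{eq:vantrees}--\eqref{eq:point2}, we obtain
\[
\E\bigl[s_a(\hat\mu_a-\mu_a)^2+\lambda^2N_a-2\lambda s_a\bigr]\ge\frac{\E D_a}4-\frac{C_1\lambda_0^2}{Az_a}.
\]
Now sum over the arms. We have $\sum_a(\lambda^2N_a-2\lambda s_a)=-\Sigma^2/T$. On each instance, the sum of the MSEs with weights $s_a$ is at most $\Sigma$ times their maximum. The sum of the left sides is therefore at most $\E[\Sigma\,\mathcal R(\boldsymbol\mu)]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Fix the means of the other arms, and regard the oracle count $n=Ts/\Sigma$ as a function of $\mu$. Since $a\in\mathcal W$ and $s'\ge1/2$, \eqref{eq:level} gives
\[
\frac{dn}{d\mu}=\frac{s'}\lambda\cdot\frac{\Sigma-s}\Sigma\ge\frac1{32\lambda_0}.
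\]
Let $\delta=\sqrt{\lambda_0}$, which is at most $z$ by \eqref{eq:Z}. Take $\mu\in[4z,Az/2]$, and put $\mu'=\mu+\delta$ and $\bar n=(n(\mu)+n(\mu'))/2$. Then $\mu'\le\min\{Az,5\mu/4\}$ and
\begin{equation}\label{eq:midpoint}
\bar n-n(\mu)=n(\mu')-\bar n\ge\frac\delta{64\lambda_0},\qquad m<\bar n\le\frac{5\mu}{\lambda_0}.
\end{equation}

The event $F=\{N'>\bar n\}=\{N>\bar n\}$ belongs to $\mathcal G_{a,\lfloor\bar n\rfloor}$. On this $\sigma$-field, the Kullback--Leibler divergence between the two instances is at most
\[
\bar n\,\frac{\delta^2}{\mu'(1-\mu')}\le7 .
\]
The Bretagnolle--Huber inequality \citep[Theorem~14.2]{lattimore} states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any event $F$. Hence $\Pp_\mu(F)+\Pp_{\mu'}(F^c)\ge e^{-7}/2$.

We have $D=\lambda^2(n-N')^2/N'$. The function $x\mapsto(n-x)^2/x$ decreases on $(0,n]$ and increases on $[n,\infty)$. By \eqref{eq:level} and \eqref{eq:midpoint}, it follows that $D\ge c\lambda_0^2/\mu$ on $F$ under $\mu$, and also on $F^c$ under $\mu'$. Therefore
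\[
\E_\mu D+\E_{\mu+\delta}D\ge\frac{c\lambda_0^2}\mu .
\]
Integrating over $\mu\in[4z,Az/2]$ gives
\[
2\int_{4z}^{Az}\E_\mu D\,d\mu\ge c\lambda_0^2\log(A/8).
\]
By \eqref{eq:normalizer}, $\varphi\ge2^{-8}/(2Az)$ on $[4z,Az]$. Averaging over the other means proves the lemma.
\end{proof}

\end{document}
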